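# Superlinear Lower Bounds for ε-Nets of the Integer Grid in Dimension Four and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven inference of loop invariants can be given convergence guarantees by sampling program states so that they form an $\epsilon$-net with respect to ellipsoids. Random sampling produces such nets with $O(\epsilon^{-1}\log\epsilon^{-1})$ points, and the cost of the invariant search grows with their size. On a set as regular as the integer grid, one might hope that $O(1/\epsilon)$ well-placed points would do.

We show that they do not. For every $n\ge4$ and every $K$ there is an $L$ such that, whenever $L/N^n\le\epsilon\le1/(LN)$, every $\epsilon$-net of $\{1,\dots,N\}^n$ with respect to ellipsoids has more than $K/\epsilon$ points. This answers a lattice version of the Danzer–Rogers problem. The proof uses ergodic theory, gives no explicit growth rate, and does not settle the continuous problem. We also show that, in every fixed dimension, the set $X$ of lattice points of a polytope has $\epsilon$-nets for all convex sets of size $O(\epsilon^{-1}\log(2+\min\{1/\epsilon,\epsilon\,\#X\}))$.

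## 1 Introduction.

A guess-and-check verifier proposes a loop invariant that agrees with a finite dataset of program states, and then asks an SMT solver whether the proposal is correct [2]. The dataset constrains the proposal only near the states it contains, so its placement matters.

Kumar, Zhang, Tizpaz-Niari and Tan [1] make the dataset an $\epsilon$-net of the relevant integer states with respect to ellipsoids. The counterexamples to a linear integer arithmetic (LIA) candidate fill a bounded number of polytopes. These polytopes miss the dataset and must therefore be small. The algorithm keeps halving $\epsilon$ until no counterexample fits. Every step of its search reads the whole dataset, so the size of the net is a central cost.

Their nets are random samples. We ask how much is gained by placing the points deliberately: **does the integer state space have $\epsilon$-nets of size $O(1/\epsilon)$?**

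The known lower bounds for geometric nets do not answer this, because they construct an unfavourable point set. Here the point set is the full grid, and the net may exploit its arithmetic. Our contributions are as follows:

- For $n\ge4$, we prove that nets of $\{1,\dots,N\}^n$ have size $\omega(1/\epsilon)$ as $\epsilon N\to0$ and $\epsilon N^n\to\infty$ (Theorem 5.9). To our knowledge, this is the first superlinear lower bound for convex ranges on the full grid in a fixed dimension.
- The proof rests on a semi-discrete theorem. A stationary random set in $\mathbb R^3\times\{1,\dots,A\}$ that meets every sheared prism of unit volume has intensity at least $A(\ln A-1)$ (Theorem 5.7).
- In every fixed dimension, we construct periodic nets that improve on the random-sampling bound when $\epsilon$ is very small (Theorem 5.8).
- We transfer the lower bound to datasets for one fixed loop with four variables (Corollary 6.1).

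## 2 Related Work.

**Nets for Chosen Point Sets.** Haussler and Welzl [3] proved that ranges of bounded VC dimension have nets of size $O(\epsilon^{-1}\log\epsilon^{-1})$. Superlinear lower bounds are known for lines in the plane, first by Alon [5] and with the optimal order by Hoshen and Samotij [7]. Pach and Tardos [6] proved them for halfspaces in $\mathbb R^4$, and Bukh, Matoušek and Nivasch [8] for weak nets on a stretched grid. Each of these works designs its point set for the purpose.

**Nets for the Uniform Measure.** The Danzer–Rogers problem asks whether $O(1/\epsilon)$ points can meet every convex subset of the unit cube of volume $\epsilon$. It is equivalent to Danzer's problem from 1965 [11] and, as far as we know, remains open; see the survey [9]. Finite unions of translated lattices [10] and of cut-and-project sets [11] are known to fail. Pach and Tardos [13] obtained a superlinear bound for bent rectangles, which need not be convex. Our lower bound has convex ranges and places no structural restriction on the net, but it concerns lattice points rather than volume.

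**Dynamical Techniques.** Solomon and Weiss [11] and Solan, Solomon and Weiss [12] study Danzer's problem through volume-preserving affine maps acting on point sets. We take this viewpoint from them, and the idea of squeezing points together from [12]. Frączyk and Machado [14] study affine-invariant random subsets of $\mathbb Z^n$ and conjecture a dichotomy between Poisson processes and quasicrystals in $\mathbb R^n$. We need no such classification, because minimizing the intensity removes the crystalline case. Our use of two conditionally independent copies is Furstenberg's method of relative weak mixing [15].

## 3 Preliminaries.

We write $[N]=\{1,\dots,N\}$, $\#X$ for cardinality and $|W|$ for Lebesgue measure. A parallelepiped is an invertible affine image of a closed cube.

### 3.1 Datasets and Approximate Invariants.

We follow [1]. A *dataset* for a loop consists of positive states, which satisfy the precondition, negative states, which violate the postcondition, and implication pairs, which are transitions of the loop. An *approximate invariant* contains the positive states, excludes the negative states, and contains the target of each pair whose source it contains. It is a *$d$-$c$ LIA formula* if it is a disjunction of $d$ conjunctions of $c$ integer linear inequalities.

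### 3.2 ε-Nets for Convex Lattice Sets.

A *convex lattice set* is a finite nonempty intersection $X$ of $\mathbb Z^n$ with a convex set. A subset of $X$ is an *$\epsilon$-net* for a family of ranges if it meets every range that contains at least $\epsilon\,\#X$ points of $X$. Ellipsoids have VC dimension $(n^2+3n)/2$ [4], so they admit nets of size $O_n(\epsilon^{-1}\log(2/\epsilon))$ [3].

A *progression* is a set $\{x+\sum_{k=1}^n i_kv_k:0\le i_k<m_k\}$, with $x,v_k\in\mathbb Z^n$, whose listed points are distinct. We use two forms of John's theorem for an origin-symmetric convex body $B\subset\mathbb R^n$:

- There is a centred ellipsoid $E$ with $E\subseteq B\subseteq\sqrt n\,E$ [19].
- The set $B\cap\mathbb Z^n$ contains a progression with $\Omega_n(\#(B\cap\mathbb Z^n))$ points [16].

The largest ellipsoid inside a polytope, which is used in [1], may contain no lattice point. An example is $[0,1]\times[0,m]$ with $m$ odd. The following routine lemma avoids this difficulty.

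**Lemma 3.1.** *For each $n$ there is $\alpha_n\in(0,1]$ such that every convex lattice set $X\subset\mathbb Z^n$ contains all lattice points of some ellipsoid, and also some progression, each with at least $\alpha_n\#X$ points.*

### 3.3 Stationary Random Measures.

Measures are locally finite and carry the vague topology. A random measure $M$ on $\mathbb R^k$ is *stationary* if its law is invariant under translations. Its *intensity* is $\mathbb E\,M([0,1]^k)$. We use the following standard facts; see [17, Chapters 11–13] for the first three.

**(F1) Compactness.** Random measures whose expected masses on each ball are uniformly bounded form a tight family. The expected mass of an open set is lower semicontinuous under convergence in law.

**(F2) Ergodic theorems.** For a measure-preserving action of $\mathbb R^k$ and a convex body $B$, the averages of an integrable function over $\lambda B$ converge in $L^1$ as $\lambda\to\infty$. The limit is its conditional expectation given the invariant events. For $k=1$ and $B=[0,1]$, they also converge almost surely. The conditional law given the invariant events is almost surely invariant and ergodic.

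In particular, a stationary $M$ of finite intensity has a random *density* $\rho$. It is the $L^1$ limit of $M(\lambda B)/|\lambda B|$, and the conditional mean of $M(W)$ given the invariant events is $\rho|W|$. Volume-preserving affine maps do not change the density.

**(F3) Palm measure.** For such an $M$, the finite measure
$$\mathbb P^0(\cdot)=\mathbb E\int_Q\mathbf 1\{M-p\in\cdot\}\,M(dp)$$
is the same for every $Q$ with $|Q|=1$. Campbell's formula gives $\mathbb E\,M(W)^2=\int_W\mathbb E^0M(W-p)\,dp$. The analogous formula holds for two jointly stationary measures.

**(F4) Fixed points.** A solvable group acting by continuous affine maps on a nonempty compact convex subset of a locally convex space has a fixed point [18].

## 4 Problem Statement: The Smallest Net of the State Space.

The state space of $n$ machine integers is a translate of $[N]^n$, where $\log_2N$ is the word size. Put $t=\epsilon N^n$. We want the smallest subset of $[N]^n$ that meets every ellipsoid containing at least $t$ states. A net of linear size is one that uses an $O(1/t)$ fraction of the states.

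*Assumptions.* The dimension $n$ is fixed. The net must consist of states, but may be chosen in any way and with unlimited computation.

*Design Choice Motivation.* Some lower restriction on $\epsilon$ is necessary: if $t\le K$, the whole grid is a net with at most $K/\epsilon$ points. At the other end, fixing $\epsilon$ and letting $N\to\infty$ gives the continuous Danzer–Rogers problem. We study the range where $t$ is large and $\epsilon N$ is small. It contains all but a constant number of the last $(n-1)\log_2N$ halvings of $\epsilon$ on the way down to $N^{-n}$.

Lines, which give superlinear bounds for chosen point sets, cannot do so here. For a prime $p$, the points with a coordinate divisible by $p$ have density at most $n/p$. They meet every run of $p$ consecutive lattice points on a line, because the step of such a run is nonzero modulo $p$. We therefore use ranges that are wide in three directions and only a few lattice layers thick in a fourth.

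## 5 Methodology.

Section 5.1 introduces the limit object and explains the argument on an example. Sections 5.2 and 5.3 prove the lower bound for that object. Section 5.4 constructs small nets, and Section 5.5 returns to the grid. All proofs are in Appendix A.

### 5.1 Overview on a Toy Example.

Take $A$ consecutive layers of a net in $[N]^4$ and shrink each by a factor of about $t^{1/3}$. In the limit, each layer becomes a point set in $\mathbb R^3$, while the fourth coordinate stays discrete.

**Definition 5.1.** A *stack* is a tuple $Y=(Y_1,\dots,Y_A)$ of counting measures on $\mathbb R^3$, called its *layers*. A *prism* consists of an interval $J\subseteq[A]$, a parallelepiped $W\subset\mathbb R^3$ of volume $1/\#J$, and a vector $s\in\mathbb R^3$. The stack *meets* the prism if $Y_j(W+js)\ge1$ for some $j\in J$. It is *piercing* if it meets every prism.

A random stack is *stationary* if its law is invariant under translating all layers by the same vector. Its *intensity* is the sum of the intensities of its layers. We write $\rho=(\rho_1,\dots,\rho_A)$ for their densities.

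Suppose that the layers of a stationary piercing stack are independent and have constant densities. A layer with $\rho_j<a$ misses a given cube of volume $1/a$ with positive probability. If $a$ consecutive layers were this sparse, they could all miss it together. So among any $a$ consecutive layers, one has density at least $a$. For $A=4$ this forces intensity at least $4+2+1+1=8$. In general it forces about $A\ln A$, so the cost per layer is unbounded.

The difficulty is dependence. The layers could be translates of one lattice, each placed to cover the gaps of the others. However, a layer such as $\mathbb Z^3$ is wasteful. The map $\mathrm{diag}(1/k,1/k,k^2)$ preserves the piercing property and pushes the points of each horizontal plane together. In the limit they can be merged, which lowers the intensity. We show that a stack of minimum intensity, once symmetrized, has enough independence for the counting above.

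### 5.2 Extremal Stacks.

The stacks that meet a given prism form a closed set, since its sections are compact. Hence the piercing stacks form a closed set. By second countability, countably many prisms suffice to define it. So a random stack that meets each given prism almost surely is almost surely piercing.

The maps
$$(p,j)\mapsto(Up+js+b,\;j),\qquad U\in\mathrm{SL}_3(\mathbb R),\quad s,b\in\mathbb R^3,$$
permute the prisms, and so preserve the piercing property. Let $H$ be the group of those maps in which $U$ is upper triangular with positive diagonal. It is solvable, and the translations form a normal subgroup.

Let $\rho^*$ be the infimum of the intensities of stationary piercing stacks. We may assume $\rho^*<\infty$, since otherwise the lower bound we seek is trivial. A stationary piercing stack of intensity $\rho^*$ is called *extremal*.

**Lemma 5.2.** *There is an extremal stack whose law is $H$-invariant. Every extremal stack satisfies $\sum_j\rho_j=\rho^*$ almost surely.*

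**Lemma 5.3.** *Let $Y$ be any extremal stack and $V\subset\mathbb R^3$ a plane through the origin. Almost surely, no layer of $Y$ has two points, counted with multiplicity, whose difference lies in $V$.*

### 5.3 Decoupling the Layers.

The first step is a rigidity statement in the plane.

**Lemma 5.4.** *Let $M$ be a stationary random measure on $\mathbb R^2$ of finite intensity. Suppose its law is invariant under all maps $(x,y)\mapsto(\lambda x+sy,\,y/\lambda)$ with $\lambda>0$ and $s\in\mathbb R$. If $M$ almost surely has no atoms, then it is almost surely a multiple of Lebesgue measure.*

Now fix an extremal stack $Y$ with $H$-invariant law. For $J\subseteq[A]$, let $\mathcal B_J$ be the $\sigma$-algebra generated by $\rho$ and the layers $Y_j$ with $j\in J$. We say that layer $i$ is *uniform given $J$* if
$$\mathbb E[Y_i(W)\mid\mathcal B_J]=\rho_i|W|\quad\text{for all bounded Borel }W.$$

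**Lemma 5.5.** *Suppose layer $i$ is uniform given $J$. Let $Y'$ be a conditionally independent copy of $Y$ given $\mathcal B_J$, and let $\mathcal I$ consist of the translation-invariant events of the pair $(Y,Y')$. Then, for every bounded Borel $W$,*
$$\mathbb E[Y_i(W)\,Y_i'(W)\mid\mathcal I]=\rho_i^2|W|^2 .$$

The idea is to look at the directions from points of $Y_i'$ to points of $Y_i$. They define a random measure on a plane, to which Lemma 5.4 applies. A point with partners in two fixed directions would violate Lemma 5.3, and this rules out atoms.

Lemma 5.5 lets us condition on one more layer. We use a shear that fixes the new layer and translates layer $i$ far away. This is where the discreteness of the fourth coordinate is essential.

**Lemma 5.6.** *Layer $i$ is uniform given $J$ whenever $i\notin J$.*

The counting from the toy example now applies.

**Theorem 5.7.** *Every stationary piercing stack with $A$ layers has intensity at least*
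$$\sum_{a=1}^A\lfloor A/a\rfloor\;\ge\;A(\ln A-1).$$

### 5.4 Periodic Nets.

The observation about lines in Section 4 extends to all convex sets at the cost of a logarithm.

**Theorem 5.8.** *Fix $n\ge1$. For every integer $t\ge2$, some periodic subset of $\mathbb Z^n$ of density $O_n(t^{-1}\log t)$ meets every convex lattice set with at least $t$ points. Consequently, for $0<\epsilon<1$, every convex lattice set $X\subset\mathbb Z^n$ has an $\epsilon$-net for all convex sets of size*
$$O_n\!\left(\epsilon^{-1}\log\bigl(2+\min\{1/\epsilon,\ \epsilon\,\#X\}\bigr)\right).$$

### 5.5 Putting It All Together.

Nets of linear size would converge to stacks whose intensity per layer is bounded independently of $A$. Theorem 5.7 excludes this.

**Theorem 5.9.** *For every $n\ge4$ and $K>0$ there is $L=L(n,K)$ with the following property. Let $L\le t\le N^{n-1}/L$, and let $S\subseteq[N]^n$ satisfy $\#S\le KN^n/t$. Then $S$ misses a parallelepiped, and also an ellipsoid, each of which has at least $t$ lattice points, all lying in $[N]^n$.*

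*In particular, if $L/N^n\le\epsilon\le1/(LN)$, every $\epsilon$-net of $[N]^n$ for ellipsoids has more than $K/\epsilon$ points.*

## 6 Comparative Analysis.

### 6.1 Comparison with Random Sampling.

Fix $n\ge4$ and a large $t$, and let the word size grow. This is the situation in the last refinement rounds of [1].

| Method | Size of the net, divided by $N^n$ |
|---|---|
| Random-sampling bound [3] | $O(\log N/t)$, eventually worse than taking every state |
| Periodic net (Theorem 5.8) | $O(\log t/t)$ |
| Any net (Theorem 5.9) | at least $\omega(1/t)$ as $t\to\infty$ |

So the dependence on the word size can be removed, but an unbounded factor over $1/t$ remains. The lower bound also holds for the guarantee that the net is meant to provide.

**Corollary 6.1.** *Consider a loop with four variables ranging over $\{-N,\dots,N-1\}$, whose body does nothing and whose precondition and postcondition are both $x_1\le-1$. Let $L=L(4,K)$ and $L\le t\le N^3/L$. Every dataset with at most $KN^4/t$ negative states has an approximate $2$-$8$ LIA invariant, with unrestricted coefficients, that contains at least $t$ states violating the postcondition.*

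### 6.2 Limitations and Discussions.

**Growth Rate.** The proof uses compactness and gives no explicit bound on $L(n,K)$. The true overhead could lie anywhere between a very slowly growing function and the logarithm of Theorem 5.8.

**Dimension.** Lemma 5.5 needs the directions within a layer to form a plane, so layers must be three-dimensional. Grids of dimension two and three are not covered.

**Worst-Case Learners.** Like the counterexample bound in [1], Corollary 6.1 concerns all approximate invariants of a dataset. A particular search procedure may avoid the bad ones.

## 7 Conclusion and Future Works.

With four or more integer variables, no placement of the samples gives ellipsoid nets of size $O(1/\epsilon)$ when $\epsilon N\to0$ and $\epsilon N^n\to\infty$. It remains to decide whether density $\Theta(t^{-1}\log t)$ is optimal, and to treat dimensions two and three. The continuous problem seems to need a further idea, since a shear can fix a lattice layer pointwise but cannot fix a slab of positive thickness.

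## Appendix A. Proofs for Lemmas and Theorems.

### Proof of Lemma 3.1.

Split $X$ into its $2^n$ parity classes. By Cauchy–Schwarz, at least $(\#X)^2/2^n$ ordered pairs of points of $X$ have an integer midpoint, and every such midpoint lies in $X$. So some $m\in X$ is the midpoint of at least $\#X/2^n$ pairs.

The origin-symmetric convex set $(\mathrm{conv}\,X-m)\cap(m-\mathrm{conv}\,X)$ therefore has at least $\#X/2^n$ lattice points. Enlarge it slightly to an origin-symmetric convex body $B$ with the same lattice points. Then $m+(B\cap\mathbb Z^n)\subseteq X$, and [16] supplies the progression.

Next take $E\subseteq B\subseteq\sqrt n\,E$. By the usual packing argument, $(4\sqrt n+1)^n$ translates of $E/2$ cover $B$. One of them contains at least $\#X/(8\sqrt n+2)^n$ lattice points. Subtracting one of these points from each of them gives as many lattice points in $E$. So $m+E$ is the required ellipsoid. ∎

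### Proof of Lemma 5.2.

By (F1), the laws of stationary piercing stacks of intensity at most $r$ form a compact set for each $r$. Here we use that stationarity and piercing are closed conditions. Hence the extremal laws form a nonempty compact convex set.

Each element of $H$ normalizes the translations, preserves volume in each layer, and preserves piercing. It therefore acts on this set, and (F4) gives an invariant law.

Now condition an extremal stack on its translation-invariant events. The result is almost surely a stationary piercing stack of intensity $\sum_j\rho_j$. So $\sum_j\rho_j\ge\rho^*$ almost surely. The mean of the left side is $\rho^*$, so equality holds. ∎

### Proof of Lemma 5.3.

Suppose that, with positive probability, layer $i$ has two such points. Partition $\mathbb R^3$ by a grid of half-open cubes of side $R$, shifted by an independent uniform vector. For large $R$, some cube contains two such points with positive probability.

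In each cube, group the points of $Y_i$ by their cosets modulo $V$. Keep only the lexicographically least point of each group, with multiplicity one. Call the resulting stack $Y^-$.

The stack $Y^-$ is stationary. The deleted points form a stationary process that is nonempty with positive probability, so $Y^-$ has intensity $r<\rho^*$. Every deleted point differs from a retained point by a vector in $V$ of length at most $2R$.

Let $U_k\in\mathrm{SL}_3(\mathbb R)$ multiply $V$ by $1/k$ and $V^\perp$ by $k^2$. The stacks $U_kY^-$ are stationary and have intensity $r$. By (F1), a subsequence converges in law to a stationary stack $Z$ of intensity at most $r$.

The stack $U_kY$ is piercing, and each of its points is within $2R/k$ of a point of $U_kY^-$ in the same layer. Fix a prism and $\delta>0$. For $k\ge2R/\delta$, the stack $U_kY^-$ meets the closed $\delta$-neighbourhood of one of the prism's sections, in the corresponding layer. This is a closed condition, so it holds almost surely for $Z$.

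Letting $\delta\to0$ and using local finiteness, $Z$ almost surely meets the prism. Thus $Z$ is piercing, which contradicts the definition of $\rho^*$. ∎

### Proof of Lemma 5.4.

In this proof, $\rho$ denotes the density of $M$. It is unchanged by the maps in the statement. We may therefore condition on $\{\rho\le r\}$ and assume that $\rho$ is bounded.

*Step 1: Horizontal averages.* Let $\mathcal H$ consist of the events invariant under horizontal translations. By (F2), for each bounded interval $\Delta$ the limit
$$\eta(\Delta)=\lim_{R\to\infty}\frac{M([0,R]\times\Delta)}{R}$$
exists almost surely. It equals $\mathbb E[M([0,\lambda]\times\Delta)\mid\mathcal H]/\lambda$ for every $\lambda>0$.

Invariance under $(x,y)\mapsto(\lambda x,y/\lambda)$ shows that $(\eta(\Delta),\rho)$ has the same law as $(\eta(\lambda\Delta)/\lambda,\rho)$. On the other hand,
$$\frac{\eta(\lambda\Delta)}{\lambda}=\mathbb E\!\left[\frac{M([0,\lambda]\times\lambda\Delta)}{\lambda^2}\,\middle|\,\mathcal H\right]\longrightarrow\rho|\Delta|\quad\text{in }L^1\text{ as }\lambda\to\infty,$$
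because $\rho$ is $\mathcal H$-measurable. Hence $\eta(\Delta)=\rho|\Delta|$ almost surely.

Using rational intervals and monotonicity, almost surely
$$M([0,R]\times\Delta)/R\to\rho|\Delta|\quad\text{for every bounded interval }\Delta.\tag{1}$$
Property (1) is unaffected by translating $M$, so it also holds $\mathbb P^0$-almost everywhere.

*Step 2: The mean of the Palm measure.* By (F3), $\mathbb P^0$ is invariant under the linear maps in the statement. Also $\mathbb E^0\rho=\mathbb E[\rho M(Q)]=\mathbb E\rho^2$.

Let $W=[x_0,x_1]\times[y_0,y_1]$ with $y_0>0$, and let $\sigma_s(x,y)=(x+sy,y)$. A given point lies in $\sigma_sW$ for a set of $s$ of measure at most $(x_1-x_0)/y_0$. Therefore
$$\frac1R\int_0^RM(\sigma_sW)\,ds\;\le\;\frac{x_1-x_0}{Ry_0}\,M\bigl([x_0,x_1+Ry_1]\times[y_0,y_1]\bigr).$$
By (1), the right side tends to $(y_1/y_0)\rho|W|$.

Apply the ergodic theorem for the flow $\sigma_s$ under $\mathbb P^0$ to the bounded function $\min(M(W),m)$, and let $m\to\infty$. This gives
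$$\mathbb E^0M(W)\le(y_1/y_0)\,\mathbb E[\rho^2]\,|W|.$$
Cutting $W$ into thin horizontal strips removes the factor $y_1/y_0$. The same argument with $s\in[-R,0]$ handles rectangles below the horizontal axis.

For the axis itself, the $\mathbb P^0$-law of $M([-\lambda,\lambda]\times\{0\})$ does not depend on $\lambda$. As $\lambda\to0$, this quantity tends to $M(\{0\})=0$. So the axis has no mass. Altogether, $\mathbb E^0M(W)\le\mathbb E[\rho^2]\,|W|$ for every Borel set $W$.

*Step 3: Zero variance.* For bounded $W$, Campbell's formula gives $\mathbb E\,M(W)^2\le\mathbb E[\rho^2]\,|W|^2$. Since $\mathbb E[M(W)\mid\rho]=\rho|W|$, it follows that
$$\mathbb E\bigl(M(W)-\rho|W|\bigr)^2\le0.$$
Applying this to all rational rectangles proves the lemma. ∎

### Proof of Lemma 5.5.

Each element of $H$ acts layer by layer and leaves the densities unchanged. It therefore preserves $\mathcal B_J$ up to null sets, and the law of $(Y,Y')$ is $H$-invariant. Since $\rho$ is $\mathcal B_J$-measurable, the two copies have the same densities.

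Let $\nu$ be the conditional law of $(Y,Y')$ given $\mathcal I$. Almost surely, $\nu$ is stationary and ergodic, and both $i$-th layers have intensity $\rho_i$ under $\nu$. By Lemma 5.2, both marginals of $\nu$ are extremal.

Put $Q=[0,1]^3$ and define a random measure $\gamma$ on $\mathbb R^3$ by
$$\gamma(B)=\mathbb E_\nu\int_QY_i(p+B)\,Y_i'(dp).$$
Campbell's formula gives
$$\mathbb E_\nu[Y_i(W)Y_i'(W)]=\int_W\gamma(W-p)\,dp.$$
So it suffices to show that $\gamma$ is almost surely $\rho_i^2$ times Lebesgue measure. We use two properties of $\gamma$.

First, conditional independence and uniformity give $\mathbb E[Y_i(W)Y_i'(W')]=\mathbb E[\rho_i^2]\,|W||W'|$ for all bounded $W,W'$. Hence
$$\mathbb E\,\gamma(B)=\mathbb E[\rho_i^2]\,|B|.\tag{2}$$
In particular, $\gamma$ is almost surely locally finite.

Second, let $U\in\mathrm{SL}_3(\mathbb R)$ be upper triangular with positive diagonal. It preserves the law of the pair and the $\sigma$-algebra $\mathcal I$, so $U_*\nu$ has the same law as $\nu$. The definition of $\gamma$ does not depend on the unit-volume set $Q$. Therefore
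$$(U_*\gamma,\rho_i)\ \text{has the same law as}\ (\gamma,\rho_i).\tag{3}$$

*Step 1: Lines carry bounded total mass.* Fix $\nu$ as above, and let $\Gamma$ be any countable union of lines through the origin. Any two of these lines lie in a plane. Apply Lemma 5.3 to the first marginal of $\nu$ and to these countably many planes. It shows that, $\nu$-almost surely, $Y_i(p+\Gamma)\le1$ for every $p$. Hence
$$\gamma(\Gamma)\le\rho_i\le\rho^*.\tag{4}$$

*Step 2: Horizontal uniformity.* Write points of $\mathbb R^3$ as $(u,z)$ with $u\in\mathbb R^2$. For a compact interval $\Delta$ not containing $0$, define a random measure on $\mathbb R^2$ by
$$M_\Delta(B)=\gamma\bigl(\{(z\theta,z):\theta\in B,\ z\in\Delta\}\bigr).$$

The upper triangular map $(u,z)\mapsto(u+zs,z)$ translates $\theta$ by $s$. So $M_\Delta$ is stationary by (3), and it has finite intensity by (2). Upper triangular maps acting on $u$ alone give the further invariance required in Lemma 5.4.

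The atoms of $M_\Delta$ correspond to countably many lines through the origin. By (4), their total mass is at most $\rho^*$. The atomic part of $M_\Delta$ is thus a stationary random measure with finite expected total mass, so it vanishes. By Lemma 5.4, $M_\Delta$ is almost surely a multiple of Lebesgue measure.

This holds simultaneously for all such $\Delta$ with rational endpoints. So on $\{z\neq0\}$, in the coordinates $(\theta,z)$, the measure $\gamma$ is the product of $d\theta$ and a measure in $z$. By (2), the plane $z=0$ has no mass. Substituting $u=z\theta$, we obtain
$$\gamma=du\otimes\kappa(dz)$$
for a random measure $\kappa$ on $\mathbb R\setminus\{0\}$.

*Step 3: Vertical uniformity.* Fix $\Delta$ as above, and put
$$B_\lambda=[0,\lambda]^2\times\lambda\Delta,\qquad D_\lambda=\frac{\gamma(B_\lambda)}{|B_\lambda|}=\frac{\kappa(\lambda\Delta)}{\lambda|\Delta|}.$$
By (3) with $U=\mathrm{diag}(\sqrt\lambda,\sqrt\lambda,1/\lambda)$, the law of $(D_\lambda,\rho_i)$ does not depend on $\lambda$.

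Obtain $B_\lambda^-$ from $B_\lambda$ by raising the lower endpoint of each side by $1$. Then $B_\lambda^-\subseteq p+B_\lambda$ for every $p\in Q$, so
$$D_\lambda\ge\mathbb E_\nu\!\left[Y_i'(Q)\,\frac{Y_i(B_\lambda^-)}{|B_\lambda|}\right].$$
Under $\nu$, the fraction tends to $\rho_i$ in probability, by (F2). Fatou's lemma gives $\liminf D_\lambda\ge\rho_i^2$ almost surely as $\lambda\to\infty$ through the integers.

Since the joint law does not depend on $\lambda$, we get $D_1\ge\rho_i^2$ almost surely. By (2), the two sides have the same mean, so they are equal. Thus $\kappa(\Delta)=\rho_i^2|\Delta|$ for all rational $\Delta$, as required. ∎

### Proof of Lemma 5.6.

Fix $i$ and use induction on $\#J$. The case $J=\varnothing$ follows from (F2). Suppose layer $i$ is uniform given $J$, and let $j\notin J\cup\{i\}$.

Fix a bounded Borel set $W$, and put
$$f_x=Y_i(W-x)-\rho_i|W|\qquad(x\in\mathbb R^3).$$
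Let $F$ be $\mathcal B_J$-measurable and let $G$ be a measurable function of $Y_j$, with $|F|,|G|\le1$. By the monotone class theorem, it suffices to show that $\mathbb E[f_0FG]=0$.

For $s\in\mathbb R^3$, let $h_s\in H$ translate each layer $l$ by $(l-j)s$. This map fixes $G$, sends $F$ to another $\mathcal B_J$-measurable function, and sends $f_0$ to $f_x$ with $x=(i-j)s$. Since $i\ne j$, every $x$ arises in this way.

Take $Y'$ as in Lemma 5.5, and mark functions of $Y'$ with primes. For every $x$,
$$\bigl|\mathbb E[f_0FG]\bigr|^2=\bigl|\mathbb E[f_x\,(F\circ h_s)\,G]\bigr|^2\le\mathbb E\Bigl[\mathbb E[f_xG\mid\mathcal B_J]^2\Bigr]=\mathbb E[f_xf_x'\,GG'].\tag{5}$$
All these terms are finite, because uniformity gives $\mathbb E[\,|f_x|\mid\mathcal B_J]\le2\rho^*|W|$.

Average (5) over $x\in[0,\lambda]^3$. By (F2), the averages of $f_xf_x'$ converge in $L^1$ to $\mathbb E[f_0f_0'\mid\mathcal I]$. By Lemma 5.5, this limit is
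$$\rho_i^2|W|^2-2\rho_i^2|W|^2+\rho_i^2|W|^2=0.$$
Since $GG'$ is bounded, the average of the right side of (5) tends to zero. The left side does not depend on $x$, so it is zero. ∎

### Proof of Theorem 5.7.

Take the $H$-invariant extremal stack of Lemma 5.2. Let $J\subseteq[A]$ be an interval of $a$ indices, and let $W$ be a cube of volume $1/a$.

By Lemma 5.6 and Markov's inequality, layer $j$ misses $W$ with conditional probability at least $1-\rho_j/a$, given $\rho$ and all earlier layers. On the event that $\rho_j<a$ for every $j\in J$, successive conditioning gives
$$\mathbb P\bigl(Y_j(W)=0\text{ for all }j\in J\mid\rho\bigr)\ge\prod_{j\in J}(1-\rho_j/a)>0.$$
The stack meets the prism $(J,W,0)$ almost surely, so that event has probability zero.

Thus, almost surely, every interval of $a$ indices contains some $j$ with $\rho_j\ge a$. There are $\lfloor A/a\rfloor$ disjoint such intervals. Hence
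$$\rho^*=\sum_j\rho_j\ge\sum_{a=1}^A\#\{j:\rho_j\ge a\}\ge\sum_{a=1}^A\lfloor A/a\rfloor\ge A(\ln A-1).\qquad∎$$

### Proof of Theorem 5.8.

Choose a prime $p\in[t,2t]$. Let $\mathcal F$ consist of the subsets of $\mathbb F_p^n$ that have at least $\alpha_nt$ elements and are of the form
$$\Bigl\{x+\sum_{k=1}^ni_kv_k:0\le i_k<m_k\Bigr\},\qquad 1\le m_k\le p.$$
Then $\#\mathcal F\le p^{n(n+2)}$. We claim that every convex lattice set $X$ with at least $t$ points contains a member of $\mathcal F$ after reduction modulo $p$.

*Case 1: Two points of $X$ are congruent modulo $p$.* Their difference is $gv$, with $v$ primitive and $g$ a positive multiple of $p$. By convexity, $X$ contains $p$ consecutive points with step $v$. These reduce to a full line, which has $p\ge t$ elements.

*Case 2: Reduction is injective on $X$.* The progression of Lemma 3.1 keeps its cardinality, and injectivity forces $m_k\le p$. Its reduction belongs to $\mathcal F$.

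Now draw $\lceil p^n(1+\ln\#\mathcal F)/(\alpha_nt)\rceil$ independent uniform points of $\mathbb F_p^n$. Each member of $\mathcal F$ is missed with probability less than $1/\#\mathcal F$. So some outcome meets every member. Its preimage in $\mathbb Z^n$ has density $O_n(t^{-1}\log t)$ and proves the first statement. Every translate of it has the same property.

For the second statement, put $t=\lceil\epsilon\,\#X\rceil$. If $t=1$, take $X$ itself. Otherwise, by averaging, some translate of the periodic set contains $O_n(\#X\,t^{-1}\log t)$ points of $X$. These points form a net of size $O_n(\epsilon^{-1}\log t)$.

Alternatively, by Lemma 3.1, an $\alpha_n\epsilon$-net for ellipsoids is an $\epsilon$-net for all convex sets. This gives size $O_n(\epsilon^{-1}\log(2/\epsilon))$. Take the smaller of the two nets. ∎

### Proof of Theorem 5.9.

Call a parallelepiped *admissible* if it has at least $t$ lattice points, all lying in the grid.

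*Step 1: Parallelepipeds in dimension four.* Suppose no $L$ works for some $K$. Then there is a sequence of triples $(N,t,S)$ with $t\to\infty$ and $t/N^3\to0$, in which $\#S\le KN^4/t$ and $S$ meets every admissible parallelepiped. Fix $A$ with $\ln A>2K+1$.

Consider $\lfloor N/A\rfloor$ disjoint blocks of $A$ consecutive values of the last coordinate. One block contains at most $(1+o(1))KAN^3/t$ points of $S$. Let $S_1,\dots,S_A\subseteq[N]^3$ be its layers, and renumber the last coordinate accordingly.

Put $r=(2t)^{1/3}$, choose $\xi$ uniformly in $[0,N]^3$, and let $Y_j$ be the counting measure of $(S_j-\xi)/r$. For every bounded Borel set $B$,
$$\mathbb E\sum_jY_j(B)\le\sum_j\#S_j\,\frac{r^3|B|}{N^3}\le(2KA+o(1))\,|B|.$$
By (F1), a subsequence converges in law to a random stack $Z$. Translating $Y$ by a fixed vector changes its law by $O(r/N)=o(1)$ in total variation. So $Z$ is stationary, with intensity at most $2KA$.

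Fix a prism $(J,W,s)$, and consider the parallelepiped
$$\Pi=\Bigl\{\bigl(\xi+r(p+ys),\,y\bigr):p\in W,\ \min J-\tfrac12\le y\le\max J+\tfrac12\Bigr\}.$$
Its sections at integer heights are the sets $\xi+r(W+js)$ with $j\in J$.

Since $r/N\to0$, these sections lie in $[1,N]^3$ with probability $1-o(1)$. Since $r\to\infty$, each has $(1+o(1))r^3/\#J$ lattice points, uniformly in $\xi$. So $\Pi$ has $(2+o(1))t$ lattice points and is admissible with probability $1-o(1)$.

Whenever $\Pi$ is admissible, $Y$ meets the prism. This is a closed condition, so $Z$ meets the prism almost surely. Thus $Z$ is piercing, and Theorem 5.7 gives $2KA\ge A(\ln A-1)$. This contradicts the choice of $A$.

*Step 2: Higher dimensions.* Suppose $L\ge2$ works for parallelepipeds in dimension $n\ge4$. We show that $L^2$ works in dimension $n+1$.

Let $L^2\le t\le N^n/L^2$, and let $S\subseteq[N]^{n+1}$ have at most $KN^{n+1}/t$ points. The bounds on $t$ give $N^n\ge L^4$, and hence $N^{n-2}\ge L^2$.

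If $t\le N^{n-1}/L$, choose a layer $x_{n+1}=h$ with at most $KN^n/t$ points of $S$. These points miss an admissible parallelepiped $\Pi$ of that layer. Then $\Pi\times[h-\frac12,h+\frac12]$ is admissible and misses $S$.

Otherwise $L\le t/N\le N^{n-1}/L$. The projection of $S$ to $[N]^n$ has at most $KN^n/(t/N)$ points. It therefore misses a parallelepiped $\Pi$ that is admissible for the parameter $t/N$. Then $\Pi\times[1,N]$ is admissible and misses $S$.

*Step 3: Ellipsoids.* Let $L_0$ work for parallelepipeds with the constant $K/\alpha_n$, and put $L=L_0/\alpha_n$. Applying the parallelepiped statement with $t/\alpha_n$ in place of $t$, we find that $S$ misses a parallelepiped with at least $t/\alpha_n$ lattice points, all in the grid. By Lemma 3.1, these points include all lattice points of some ellipsoid, and there are at least $t$ of those.

The statement about nets follows by putting $t=\epsilon N^n$. ∎

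### Proof of Corollary 6.1.

Apply Theorem 5.9 to the negative states of the dataset that lie in $\{0,\dots,N-1\}^4$. They miss a parallelepiped $\Pi$ with at least $t$ lattice points, all in this cube. Enlarge $\Pi$ slightly so that it has rational facets and the same lattice points. It is then defined by eight integer inequalities.

The formula $(x_1\le-1)\vee(x\in\Pi)$ contains every positive state and excludes every negative state of the dataset. It satisfies every implication pair, because the loop body does nothing. Every lattice point of $\Pi$ satisfies the formula and violates the postcondition. ∎
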